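\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Assumpt}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Rmq}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Od}{\mathscr{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}

\begin{document}

\title[The number of directions recovered by SIR]{The number of directions recovered by sliced inverse regression in analytic models with generic elliptical predictors, and their estimation by nearest neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sliced inverse regression (SIR) may miss a part of the effective dimension reduction space, and its theory usually assumes that this does not happen. We determine exactly how many directions it recovers when the conditional law of the response depends analytically on the predictors, and these have a generic elliptical distribution with a given center. The number is the minimum, over all subspaces $W$, of $\dim W+\dim(\Od/\Od_W)$, where $\Od$ consists of the odd parts of the regression functions of transformed responses and $\Od_W$ of those that depend only on the projection onto $W$. The response may be continuous, sliced, categorical or multivariate. Examples show that neither analyticity nor genericity can be dropped. We also give a $k$-nearest neighbors estimator of the SIR space, whose dimension is taken as known. For predictors with finite fourth moments and a scalar response without atoms, it is asymptotically normal at the rate $\sqrt n$ under every data-driven choice of $k$ such that $k\to\infty$ and $k/n\to0$. No density or smoothness is needed for this.

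\bigskip

\noindent R{\tiny \'ESUM\'E}. Nous donnons une formule exacte pour le nombre de directions retrouv\'ees par la r\'egression inverse par tranches, lorsque le mod\`ele est analytique et que la loi des variables explicatives est elliptique g\'en\'erique. Sous des moments d'ordre quatre et pour une r\'eponse scalaire sans atome, nous estimons l'espace correspondant, de dimension connue, par les $k$ plus proches voisins. L'estimateur est asymptotiquement normal pour tout choix de $k$ d\'ependant des donn\'ees tel que $k\to\infty$ et $k/n\to0$.
\end{abstract}

\maketitle

\section{Introduction}
\noindent Sliced inverse regression (SIR) was proposed by Li \cite{li91} for the model
\begin{equation}\label{mod}
Y=F(\beta_1^{\top}X,\ldots,\beta_{N}^{\top}X,\varepsilon).
\end{equation}
Here $X$ is a centered random vector in $\R^d$, the error $\varepsilon$ is independent of $X$, the function $F$ is unknown, and the linearly independent vectors $\beta_1,\ldots,\beta_N$ span the effective dimension reduction (EDR) space. The method rests on the covariance matrix $\Lambda$ of $\E(X\vert Y)$. If $X$ is elliptical with scatter matrix $\Sigma$, then $\Sigma^{-1}\ran(\Lambda)$ is contained in the EDR space. The matrix $\Lambda$ has been estimated by slicing (\cite{hsing92,li91,zhu95}), by kernels (\cite{zhu96}) and, in the recent work of Bengono Mintogo, Nkou and Nkiet \cite{bnn25}, by $k$-nearest neighbors ($k$-NN), with the aim of making the tuning easier.

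These estimators yield the whole EDR space only if $\Lambda$ has rank $N$. This is the coverage condition (\cite{cook04}). It is usually postulated, as in \cite{huang23}, and the lack of any guarantee for it is a standard objection to inverse regression (\cite{dalalyan08}). In \cite{bnn25} it is hidden in an assumption on the eigenvalues, and the simulations reported there invite the question: in both models with $N=2$, the error does not decrease with the sample size.

Two causes of failure are well known. SIR does not see an even regression, which motivated second order methods (\cite{cook91,liwang07}), and $H$ slices cannot give more than $H-1$ directions. It is natural to ask whether there are other causes that survive a perturbation of the law of $X$. The closest results we know of concern normal predictors. It is shown in \cite{cornacchia25} that a random shift of the mean makes a single-index model visible to first moments. By \cite[Proposition 6]{damian25}, after almost every linear transformation of the indices, a noiseless model can be learned by a sequence of steps that use inverse moments of order at most two. Neither result gives the rank of $\Lambda$ when $N\geqslant2$.

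In this paper, we compute this rank for every model in which the law of $Y$ given $X=x$ is real analytic in $x$. The center of $X$ is fixed, and its elliptical law is otherwise generic. The answer is
\[
\rank(\Lambda)=\min_{W}\big\{\dim W+\dim(\Od/\Od_W)\big\},
\]
with the notation of the abstract. Thus the only obstructions are symmetry and a shortage of features of the response, provided that features are counted relative to every subspace $W$. Three examples show the limits of the statement. It fails for a $C^\infty$ link, it can fail if the scatter matrix is fixed, and it can fail if only normal laws are allowed.

The formula has the shape of Rado's theorem on independent transversals \cite{rado42}, and of Lov\'asz's formula for spaces spanned by matrices of rank one \cite{lovasz89}. Such formulas are false for general spaces of matrices, and the proof here is differential. The heat equation forces the kernel of the SIR map to be constant along certain lines of scatter matrices. On these lines a Riccati equation appears, as in the theory of nullity foliations (\cite{chern52,ferus70}). Varying the radial law shows that its solution is zero.

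We then turn to estimation and to the tuning question of \cite{bnn25}. For a modified $k$-NN estimator of $\ran(\Lambda)$, the way in which $k$ is selected from the data has no effect on the limit law, as long as $k\to\infty$ and $k/n\to0$. This needs only fourth moments, a scalar response without atoms and knowledge of the rank. That nearest neighbors can dispense with smoothness in semiparametric problems was observed in \cite{newey90,robinson87}, on the basis of \cite{stone77}. Uniformity in $k$ is obtained here by comparing averages with a martingale, a device taken from \cite{jones98}.

Section \ref{space} introduces the notation and the estimator. The results are stated in Section \ref{main}, Section \ref{ex} contains the examples, and all proofs are in Section \ref{proofs}.

\section{The SIR space and its estimation by the $k$-NN method}\label{space}

\subsection{The space to be estimated}
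The response takes its values in any measurable space. It may be, for instance, the label of a slice. We suppose that $\E(X)=0$ and $\E\Vert X\Vert^2<\infty$, and we put
\[
R(Y)=\E(X\vert Y),\qquad \Lambda=\E\big(R(Y)R(Y)^\top\big),\qquad B=(\beta_1,\ldots,\beta_N).
\]
Let $\mathscr{T}$ be a linear space of bounded measurable functions of the response which is \emph{determining}: a finite signed measure that integrates every element of $\mathscr T$ to zero is null. One may take all bounded measurable functions or, for a Euclidean response, the trigonometric polynomials. Then
\begin{equation}\label{range}
\ran(\Lambda)=\big\{\E\big(X\phi(Y)\big):\phi\in\mathscr T\big\},
\end{equation}
because a vector $a$ is orthogonal to either side if and only if $a^\top R(Y)=0$ almost surely.

For $\phi\in\mathscr T$, let $m_\phi(x)=\E\,\phi\big(F(B^\top x,\varepsilon)\big)$ be the regression function of $\phi(Y)$. Let $\Od$ be the linear space of the odd parts
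\[
x\mapsto\tfrac12\big(m_\phi(x)-m_\phi(-x)\big),\qquad\phi\in\mathscr T.
\]
For a subspace $W$ of $\R^d$, let $\Od_W$ consist of the elements of $\Od$ that are constant along every direction orthogonal to $W$. We define
\begin{equation}\label{rho}
\rho=\min_{W}\big\{\dim W+\dim(\Od/\Od_W)\big\}.
\end{equation}
This number does not involve the law of $X$. Taking for $W$ the EDR space gives $\rho\leqslant N$. Taking $W=\{0\}$ gives $\rho\leqslant\dim\Od$, which is zero for an even regression and at most $H-1$ for a response with $H$ values.

By an \emph{elliptical law} we mean the law of $\Sigma^{1/2}Z$, where $\Sigma$ is positive definite and $Z$ is spherically symmetric with a finite second moment. The \emph{SIR space} is then $\Sigma^{-1}\ran(\Lambda)$. A finite-dimensional family of elliptical laws is given by the mixtures
\begin{equation}\label{mix}
\sum_{j=1}^m\pi_j\,\mathcal N(0,s_j\Sigma),\qquad \pi_j>0,\quad \sum_{j=1}^m\pi_j=1,\quad s_j>0 .
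\end{equation}

\subsection{The $k$-NN estimator}
Let $(X_i,Y_i)_{1\leqslant i\leqslant n}$ be an i.i.d. sample with a scalar response. For $1\leqslant k<n$, let $J_k(i)$ be the set of the $k$ indices $j\neq i$ for which $\vert Y_j-Y_i\vert$ is smallest. With $\overline X$ the sample mean, we put
\[
\widehat\Lambda_{k}=\frac1n\sum_{i=1}^n\big(X_i-\overline X\big)\Big(\frac1k\sum_{j\in J_k(i)}X_j\Big)^{\!\top}.
\]
Let $r=\rank(\Lambda)$ and let $P$ be the orthogonal projector onto $\ran(\Lambda)$. We estimate $P$ by the orthogonal projector $\widehat P_k$ onto the span of the first $r$ left singular vectors of $\widehat\Lambda_k$.

\begin{Rmq}
In \cite{bnn25,zhu96} both factors of the product are smoothed, and a density estimate is truncated from below. Here only one factor is smoothed, and $k$ is the only tuning parameter.
\end{Rmq}

\section{Rank and asymptotic properties}\label{main}

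\subsection{Assumptions}
The first assumption serves for the rank formula and the second for estimation. They are used separately.

\begin{Assumpt}\label{an}
For every $\phi\in\mathscr T$, the function $m_\phi$ is real analytic on $\R^d$.
\end{Assumpt}

\begin{Assumpt}\label{mom}
$\E\Vert X\Vert^4<\infty$, $\Lambda\neq0$, and $Y$ is real valued with a law that has no atom.
\end{Assumpt}

\begin{Rmq}
Assumption \ref{an} holds, for a suitable $\mathscr T$, in each of the following cases.
\begin{enumerate}
\item[(a)] $Y=g(B^\top X)+\varepsilon$ with $g$ real analytic and any law of $\varepsilon$. Take trigonometric polynomials.
\item[(b)] $Y$ is any slicing of such a response, and $\varepsilon$ is normal.
\item[(c)] $Y$ follows a multinomial logit model with analytic scores.
\item[(d)] $Y=F(B^\top X+\eta,\varepsilon)$ with $F$ merely measurable, where $\eta$ is an independent nondegenerate normal vector, however small.
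\end{enumerate}
Assumption \ref{mom} requires neither the model \eqref{mod} nor ellipticity. In \cite{bnn25} the density of $Y$ is assumed to be bounded away from zero on $\R$, which no density satisfies; we use no result of that paper.
\end{Rmq}

\subsection{Results}

\begin{Theo}\label{theo1}
Under Assumption \ref{an}, with $\rho$ given by \eqref{rho}, the following hold.
\begin{enumerate}
\item[(i)] For every elliptical law of $X$, $\rank(\Lambda)\leqslant\rho$. In case of equality, the SIR space contains every $W$ that attains the minimum in \eqref{rho}.
\item[(ii)] Let $m\geqslant\max(\rho,1)$; for instance $m=N$. If $X$ has the law \eqref{mix}, then $\rank(\Lambda)=\rho$ for all $(\Sigma,\pi,s)$ outside the zero set of a real analytic function that is not identically zero. In particular, this holds for Lebesgue almost all $(\Sigma,\pi,s)$.
\item[(iii)] The elliptical laws for which $\rank(\Lambda)=\rho$ form an open and dense subset of all elliptical laws, for the Wasserstein distance of order one.
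\end{enumerate}
\end{Theo}

\noindent Under Assumption \ref{an}, the coverage condition therefore holds either for a generic elliptical law or for none. The first case occurs if and only if
\[
\dim(\Od/\Od_W)\geqslant N-\dim W\quad\textrm{for every subspace }W .
\]
This criterion can be checked directly, as the next statement illustrates.

\begin{Cor}\label{cor}
Let $Y=g(B^\top X)+\varepsilon$, where $g$ is real analytic on $\R^N$ and is not constant along any direction.
\begin{enumerate}
\item[(i)] Whatever the law of $\varepsilon$, $\rho=0$ if $g$ is even and $\rho=N$ otherwise.
\item[(ii)] Let $g$ be odd, let $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and replace $Y$ by its slice for fixed cut points $t_1<\cdots<t_{H-1}$. Then $\rho=\min(N,q)$, where $q$ is the number of distinct values among the $\vert t_h\vert$. For cut points symmetric about zero, $\rho=\min(N,\lfloor H/2\rfloor)$.
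\end{enumerate}
\end{Cor}

\begin{Rmq}
The genericity of $\Sigma$ may be transferred to the coefficients. If $X$ has the law \eqref{mix} with $\Sigma=I$, then $B^\top X$ has such a law with scatter matrix $B^\top B$, and the two SIR matrices have the same rank. Theorem \ref{theo1}, applied in $\R^N$, gives $\rank(\Lambda)=\rho$ for almost all $(B,\pi,s)$. The theorem gives no lower bound for the last nonzero eigenvalue, which can be very small (\cite{huang23}).
\end{Rmq}

\noindent In the next theorem, $\Lambda^+$ is the Moore--Penrose inverse of $\Lambda$. Matrices carry the Frobenius norm.

\begin{Theo}\label{theo2}
Under Assumption \ref{mom}, the following hold.
\begin{enumerate}
\item[(i)] For every sequence $\kappa_n=\mathrm o(n)$, $\ \max_{1\leqslant k\leqslant\kappa_n}\Vert\widehat P_k-P\Vert=\mathrm O_p(n^{-1/2})$.
\item[(ii)] Let $\widehat k$ be any random integer, depending on the sample in an arbitrary way, such that $\widehat k\to\infty$ and $\widehat k/n\to0$ in probability. Then
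\[
\sqrt n\big(\widehat P_{\widehat k}-P\big)=\frac1{\sqrt n}\sum_{i=1}^n\big(\zeta_i+\zeta_i^\top\big)+\mathrm o_p(1),\qquad \zeta_i=(I-P)X_iR(Y_i)^\top\Lambda^+ .
\]
The limit law is centered normal and is the same for all such $\widehat k$.
\end{enumerate}
\end{Theo}

\noindent If the covariance matrix of $X$ is invertible and $\widehat\Sigma$ is its sample version, the delta method gives the asymptotic normality of the projector onto $\widehat\Sigma^{-1}\ran(\widehat P_{\widehat k})$. For a link as in Corollary \ref{cor} that is not even, and almost every law \eqref{mix} with $m=N$, this estimates the whole EDR space.

\section{Examples}\label{ex}
\noindent The first three models show the limits of Theorem \ref{theo1}. In them, $\mathscr T$ is the space of trigonometric polynomials.

\medskip

\noindent\textbf{Model 1: analyticity cannot be replaced by smoothness.} Let $d=N=2$ and $Y=g(X)+\varepsilon$, where $g(x)=\exp(-1/(x_1x_2))$ if $x_1,x_2>0$ and $g(x)=0$ otherwise. This link is $C^\infty$. The space $\Od$ has infinite dimension. Its elements vanish on $\{x_1x_2\leqslant0\}$, a set that meets every line, so $\Od_W=\{0\}$ for $W\neq\R^2$ and $\rho=2$. Now take any elliptical law and put $c=(\Sigma_{11}/\Sigma_{22})^{1/2}$. The map $(x_1,x_2)\mapsto(cx_2,x_1/c)$ preserves both $g$ and this law, so it fixes $R(Y)$. Hence $\rank(\Lambda)\leqslant1$ for \emph{every} elliptical law.

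\medskip

\noindent\textbf{Model 2: normal laws do not suffice.} Given $X=x$, let $Y=x_1$ with probability $e^{-\Vert x\Vert^2/2}$ and $Y=0$ otherwise. Assumption \ref{an} holds, and $\Od$ is spanned by the functions $e^{-\Vert x\Vert^2/2}\sin(\lambda x_1)$. These tend to zero at infinity, so $\rho=d$. Multiplying the density of $\mathcal N(0,\Sigma)$ by $e^{-\Vert x\Vert^2/2}$ gives a multiple of a normal density with covariance $(\Sigma^{-1}+I)^{-1}$. All vectors in \eqref{range} are therefore parallel to the first column of this matrix. Hence $\rank(\Lambda)\leqslant1$ for \emph{every} centered normal law.

\medskip

\noindent\textbf{Model 3: the scatter matrix must vary.} For the link $g(x)=x_1+x_2^2$, Corollary \ref{cor} gives $\rho=2$. If $\Sigma$ is diagonal, the symmetry $x_2\mapsto-x_2$ gives $\rank(\Lambda)\leqslant1$ for every radial law.

\medskip

\noindent\textbf{Model 4: intermediate subspaces matter.} Let $Y$ have $H$ classes, and let the probabilities of the first $H-2$ depend only on $x_1$. With $W$ the first axis, $\dim(\Od/\Od_W)\leqslant1$. Hence $\rho\leqslant2$, however large $N$ and $\dim\Od$ may be.

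\medskip

Finally, consider the two-index links simulated in \cite{bnn25},
\[
x_1(x_1+x_2+1)\qquad\textrm{and}\qquad x_1\big(0.5+(x_2+1.5)^2\big)^{-1}.
\]
Corollary \ref{cor} gives $\rho=2$ for both. The standard normal law used there attains this value: $\E(XY)$ is a nonzero vector on the first axis, while the second coordinate of $\E(XY^2)$ equals $2$ for the first link and is negative for the second. So the stagnation of the reported errors is not due to a failure of coverage.

\section{Proofs}\label{proofs}
\noindent We begin with three lemmas. The first two lead to Theorem \ref{theo1}, and the third to Theorem \ref{theo2}.

\subsection{Preliminary lemmas}
For a bounded measurable function $f$ on $\R^d$ and a positive definite matrix $\Sigma$, put
\[
u_f(x,\Sigma)=\E f(x+\Sigma^{1/2}\xi),\qquad\xi\sim\mathcal N(0,I).
\]
This function is real analytic in $(x,\Sigma)$. Each of its derivatives in $x$ is bounded, uniformly over $x$ and over all $\Sigma$ above a fixed positive definite matrix. We write $\partial_a$ for the derivative in $x$ along a vector $a$, and $\partial_{[a,w]}$ for the derivative in $\Sigma$ along $aw^\top+wa^\top$. The heat equation reads
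\begin{equation}\label{heat}
\partial_{[a,w]}u_f=\partial_a\partial_wu_f .
\end{equation}
The following lemma is the only place where analyticity of the regression is used in the proof of Theorem \ref{theo1}.

\begin{Lem}\label{l1}
Let $h$ be bounded and real analytic on $\R^d$, let $D=\partial_{v_1}\cdots\partial_{v_p}$, and let $\Sigma_t=\Sigma+2t\,aa^\top$. Suppose that the functions $s\mapsto Du_h(0,s\Sigma_t)$ on $(0,\infty)$, indexed by $t\geqslant0$, span a space of finite dimension. Then $\partial_a^2Du_h(0,s\Sigma)=0$ for all $s>0$.
\end{Lem}

\begin{proof}
The kernel $(s,t)\mapsto Du_h(0,s\Sigma_t)$ has finite rank. So the functions $t\mapsto Du_h(0,s\Sigma_t)$, indexed by $s>0$, also span a space $\mathscr E$ of finite dimension. Every element of $\mathscr E$ is bounded on $[0,\infty)$, and $\mathscr E$ is closed under pointwise limits.

Put $\Delta=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$. For fixed $t$ we have, as $s\to0$, the asymptotic expansion
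\[
Du_h(0,s\Sigma_t)\sim\sum_{j\geqslant0}s^jp_j(t),\qquad p_j(t)=\frac{1}{2^jj!}\big(\Delta+2t\,\partial_a^2\big)^jDh(0).
\]
Indeed, multiplying $h$ by a smooth cutoff equal to one near the origin changes the left side by an exponentially small amount, and for a smooth function with compact support the expansion follows from \eqref{heat}. By induction on $j$, each $p_j$ is a pointwise limit of elements of $\mathscr E$. It is therefore a bounded polynomial, that is, a constant. The coefficient of $t$ shows that $v=\partial_a^2Dh$ satisfies $\Delta^jv(0)=0$ for all $j\geqslant0$.

Let $U$ be uniform on the unit sphere. The function $\tau\mapsto\E\,v(\tau\Sigma^{1/2}U)$ is real analytic on $\R$. Its Taylor coefficients at zero are multiples of the numbers $\Delta^jv(0)$, so it vanishes identically. Hence $\int h\,\partial_a^2D\chi=\pm\int v\chi=0$ for every smooth $\chi$ with compact support that is a function of $x^\top\Sigma^{-1}x$. Take for $\chi$ the density of $\mathcal N(0,s\Sigma)$ times a cutoff of this form, and dilate the cutoff to infinity. Since $h$ is bounded, dominated convergence gives the result.
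\end{proof}

By a \emph{pair} we mean $\vartheta=(\psi,\Sigma)$, where $\psi$ is a signed measure with finite support in $(0,\infty)$ and $\Sigma$ is positive definite. For $j\geqslant0$, define the symmetric $(2j+1)$-linear form
\[
T^j_f(\psi,\Sigma)=\int s^j\,\nabla^{2j+1}u_f(0,s\Sigma)\,\psi(ds).
\]
It is linear in $f$ and in $\psi$, and \eqref{heat} gives
\begin{equation}\label{der}
\partial_{[a,w]}T^j_f=T^{j+1}_f(a,w,\cdot).
\end{equation}
We regard $T^0_f(\vartheta)$ as a vector of $\R^d$ and denote it by $L_\vartheta f$. Along a segment $\vartheta_\tau=(1-\tau)\vartheta_0+\tau\vartheta_1$, $0\leqslant\tau\leqslant1$, all these quantities are analytic in $\tau$. A pair is called \emph{maximal} for a linear space $\mathscr G$ of functions if it maximizes $\dim L_\vartheta(\mathscr G)$ among all pairs.

\begin{Lem}\label{l2}
Let $\mathscr G$ be a linear space of bounded, odd, real analytic functions on $\R^d$, and let $\vartheta_0$ be maximal for $\mathscr G$. If $f\in\mathscr G$ and $L_{\vartheta_0}f=0$, then $f$ is constant along every direction orthogonal to $L_{\vartheta_0}(\mathscr G)$.
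\end{Lem}

\begin{proof}
Choose $f_1,\ldots,f_r\in\mathscr G$ whose images form a basis of $L_{\vartheta_0}(\mathscr G)$. Call $\vartheta$ \emph{admissible} if $L_\vartheta f_1,\ldots,L_\vartheta f_r$ are linearly independent. By maximality, these vectors then span $V=L_\vartheta(\mathscr G)$. So there is a unique $c=c(\vartheta)\in\R^r$ such that
\[
h=f-\sum_{j=1}^rc_jf_j\quad\textrm{satisfies}\quad L_\vartheta h=0 .
\]
For this $h$, write $T^j=T^j_h(\vartheta)$, and put
\[
K=\{a\in\R^d:T^1(a,\cdot,\cdot)=0\}.
\]
Call an admissible pair \emph{regular} if it minimizes $\dim K$ among admissible pairs. For fixed $\psi$, the matrices $\Sigma$ such that $(\psi,\Sigma)$ is regular form an open set. On this set, $c$ and the orthogonal projector $\Pi$ onto $K$ are smooth functions of $\Sigma$. In Steps 1 to 5 we fix a regular pair $(\psi,\Sigma)$ and prove that $h$ is constant along $V^\perp$. For $a\in K$ we write $\tilde a=\Pi a$; this is a smooth function of the scatter matrix, with values in the corresponding space $K$, and it equals $a$ at $\Sigma$.

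\medskip
\noindent\textit{Step 1: first derivatives.} Differentiating $L_\vartheta h=0$ and using \eqref{der}, we get
\[
T^1(v,w,\cdot)=\sum_{j=1}^r\big(\partial_{[v,w]}c_j\big)L_\vartheta f_j\qquad\textrm{for all }v,w .
\]
Since $T^1$ is symmetric and the vectors $L_\vartheta f_j$ are independent, it follows that
\begin{equation}\label{stat}
V^\perp\subset K,\qquad \partial_{[a,w]}c=0\quad\textrm{for }a\in K,\ w\in\R^d .
\end{equation}
Thus $h$ may be treated as fixed when we apply $\partial_{[a,w]}$ with $a\in K$.

\medskip
\noindent\textit{Step 2: straight lines.} Let $a,b\in K$. Applying $\partial_{[a,w]}$ to the identity $T^1(\tilde b,\cdot,\cdot)=0$ gives
\begin{equation}\label{gam}
T^2(a,b,w,\cdot,\cdot)=-T^1(\Gamma_{ab}w,\cdot,\cdot),\qquad\textrm{where }\ \Gamma_{ab}w=(I-\Pi)\,\partial_{[a,w]}\tilde b .
\end{equation}
The map $v\mapsto T^1(v,\cdot,\cdot)$ is injective on $K^\perp$. So $\Gamma_{ab}$ is determined by the values of $T^1$ and $T^2$ at the given pair, and it is symmetric and bilinear in $(a,b)$. Putting a vector $b'\in K$ in a free slot of \eqref{gam} gives
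\begin{equation}\label{three}
T^2(a,b,b',\cdot,\cdot)=0,\qquad\textrm{hence}\qquad\Gamma_{ab}b'=0 .
\end{equation}
A derivative $\dot\Pi$ of an orthogonal projector is the sum of $(I-\Pi)\dot\Pi\Pi$ and its transpose. Therefore
\begin{equation}\label{flat}
\partial_{[a,w]}\Pi=0\quad\textrm{whenever }\Gamma_{ab}w=0\textrm{ for all }b\in K .
\end{equation}
By \eqref{three}, this applies to $w=a$.

Consider the integral curve through $\Sigma$ of the smooth vector field $2\tilde a\tilde a^\top$. The relations above hold at each of its points near $\Sigma$, so $c$ and $\Pi$ are constant on it by \eqref{stat} and \eqref{flat}. Hence $\tilde a=a$ on the curve, which is the line $\Sigma_t=\Sigma+2t\,aa^\top$. We have shown that $h$ and $K$ are constant along $\Sigma_t$ for small $t$.

\medskip
\noindent\textit{Step 3: a Riccati equation.} Let $T(t)$ and $\Gamma(t)$ be the values of $T^1$ and $\Gamma_{aa}$ at $\Sigma_t$. By \eqref{der} and \eqref{gam},
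\begin{equation}\label{ode1}
\dot T(w,\cdot,\cdot)=-T(\Gamma w,\cdot,\cdot).
\end{equation}
By \eqref{three}, $T^2(\tilde a,\tilde a,\tilde a,\cdot,\cdot)$ vanishes identically. Applying $\partial_{[a,w]}$ to it, and using \eqref{three} and \eqref{gam}, we obtain
\[
\ddot T(w,\cdot,\cdot)=T^3(a,a,a,a,w,\cdot,\cdot)=-3\,T^2(a,a,\Gamma w,\cdot,\cdot)=3\,T(\Gamma^2w,\cdot,\cdot).
\]
On the other hand, differentiating \eqref{ode1} gives $\ddot T(w,\cdot,\cdot)=T((\Gamma^2-\dot\Gamma)w,\cdot,\cdot)$. Both $\Gamma^2$ and $\dot\Gamma$ take their values in the fixed space $K^\perp$, so
\begin{equation}\label{ode2}
\dot\Gamma=-2\Gamma^2 .
\end{equation}
The system \eqref{ode1}--\eqref{ode2} is closed and does not involve $\psi$. Consequently, for small $t$, $T(t)$ is determined by $a$ and by the values of $T^1$ and $T^2$ at $t=0$.

\medskip
\noindent\textit{Step 4: varying the radial law.} From here until the end of Step 5, $h$ is the fixed function attached to $(\psi,\Sigma)$. Let $\mathscr N$ be the set of signed measures $\delta$ with finite support such that
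\begin{equation}\label{null}
T^0_{f_j}(\delta,\Sigma)=0\quad(1\leqslant j\leqslant r),\qquad T^j_h(\delta,\Sigma)=0\quad(j=0,1,2).
\end{equation}
These are finitely many linear conditions. For $\delta\in\mathscr N$, the pair $(\psi+\delta,\Sigma)$ is admissible and has the same $h$, $T^1$ and $T^2$ as $(\psi,\Sigma)$. In particular it is regular. By Step 3,
\[
T^1_h(\psi+\delta,\Sigma_t)=T^1_h(\psi,\Sigma_t)
\]
for small $t$. By analyticity, $T^1_h(\delta,\Sigma_t)=0$ for all $t\geqslant0$.

A linear functional that vanishes on the common kernel of finitely many linear functionals is a combination of them. So each component of $T^1_h(\cdot,\Sigma_t)$ is a combination of the functionals in \eqref{null}. Evaluating at Dirac masses, we see that the hypothesis of Lemma \ref{l1} holds for every $D$ of order three. The lemma gives $T^2(a,a,\cdot,\cdot,\cdot)=0$, that is, $\Gamma_{aa}=0$. By polarization,
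\begin{equation}\label{zero}
\Gamma_{ab}=0\quad\textrm{for all }a,b\in K\textrm{, at every regular pair.}
\end{equation}

\medskip
\noindent\textit{Step 5: $h$ is constant along $K$.} Fix $a\in K$. By \eqref{zero}, the relation \eqref{flat} now applies to every $w$. Repeat the end of Step 2 with the vector field $\tilde aw^\top+w\tilde a^\top$. It shows that $c$ is constant on $\Sigma+t(aw^\top+wa^\top)$ for small $t$. By analyticity in $t$,
\[
T^0_h(\psi,\Sigma')=0\quad\textrm{for every positive definite }\Sigma'=\Sigma+aw^\top+wa^\top .
\]
The same holds for $\psi+\delta$, and hence for $\delta$, whenever $\delta\in\mathscr N$. The matrices $\Sigma'+2t\,aa^\top$ are of the same form as $\Sigma'$. As in Step 4, Lemma \ref{l1} therefore applies at $\Sigma'$ to every $D$ of order one. It gives $\partial_a^2\partial_{w_0}u_h(0,\Sigma')=0$ for all $w_0$.

Put $u=u_h(\cdot,\Sigma)$. Differentiating $j$ times in $w$ at $w=0$, we get from \eqref{heat}
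\begin{equation}\label{many}
\partial_a^{j+2}\partial_{w_0}\cdots\partial_{w_j}u(0)=0\qquad\textrm{for all }j\geqslant0\textrm{ and }w_0,\ldots,w_j\in\R^d.
\end{equation}
Let $D=\partial_{v_1}\cdots\partial_{v_p}$ and $l\geqslant p+2$. If $l+p$ is even, then $\partial_a^lDu(0)=0$ because $u$ is odd. If $l+p=2j+3$, then $l\geqslant j+2$, and $\partial_a^lDu(0)=0$ by \eqref{many}. So the analytic function $z\mapsto Du(za)$ is a polynomial. It is bounded, hence constant, and $D\partial_au(0)=0$. As $D$ is arbitrary, $\partial_au$ vanishes identically. Convolution with a normal density is injective on bounded continuous functions, so $h$ is constant along $a$. By \eqref{stat}, this covers every $a\in V^\perp$.

\medskip
\noindent\textit{Step 6: passing to $\vartheta_0$.} Join $\vartheta_0$ to a regular pair $\vartheta_1$ by a segment. The Gram determinant of the vectors $L_{\vartheta_\tau}f_j$ is analytic in $\tau$ and not identically zero, and the entries of $T^1$ are meromorphic in $\tau$. So $\vartheta_\tau$ is regular for all but finitely many $\tau$. As $\tau\to0$, the corresponding $h$ tends uniformly to $f$, and $V$ tends to $L_{\vartheta_0}(\mathscr G)$. Constancy along $V^\perp$ passes to the limit.
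\end{proof}

For the last lemma, put $\Vert v\Vert_p=(n^{-1}\sum_i\vert v_i\vert^p)^{1/p}$ and $(A_kv)_i=k^{-1}\sum_{j\in J_k(i)}v_j$. Under Assumption \ref{mom} there are almost surely no ties. Label the observations so that $Y_1<\cdots<Y_n$. Then $J_k(i)\cup\{i\}$ is an interval of $k+1$ integers, which grows with $k$. The $(i,j)$ entry of $A_k$ is at most $k^{-1}\mathbf 1_{\{0<\vert i-j\vert\leqslant k\}}$, so
\begin{equation}\label{bd}
\Vert A_kv\Vert_p\leqslant2\Vert v\Vert_p,\qquad\Vert A_k^\top v\Vert_p\leqslant2\Vert v\Vert_p .
\end{equation}

\begin{Lem}\label{l3}
If $\Vert v\Vert_4\leqslant1$ and $0<\eta\leqslant1$, then $\{A_kv:1\leqslant k<n\}$ is covered by $C\eta^{-6}$ balls of radius $\eta$ for $\Vert\cdot\Vert_4$. The constant $C$ is absolute.
\end{Lem}

\begin{proof}
Extend $v$ by zero to $\mathbb Z$. Let $E_l$ denote averaging over the dyadic blocks of length $2^l$, and put $d_m=E_{m-1}v-E_mv$. Then $v=\sum_{m\geqslant1}d_m$ is an orthogonal decomposition in $\ell^2(\mathbb Z)$. We claim that, for $2^l\leqslant k<2^{l+1}$,
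\begin{equation}\label{ao}
\sum_{i=1}^n\big\vert(A_kd_m-E_ld_m)_i\big\vert^2\leqslant C\,2^{-\vert l-m\vert}\sum_{j\in\mathbb Z}d_m(j)^2 .
\end{equation}
If $m\leqslant l$, then $E_ld_m=0$, and $d_m$ sums to zero on each block of length $2^m$. Only $i$ and two incomplete blocks contribute to $(A_kd_m)_i$. Its square is therefore at most $C2^mk^{-2}\sum_{\vert j-i\vert\leqslant k}d_m(j)^2$, and we sum over $i$. If $m>l$, then $E_ld_m=d_m$, and $d_m$ is constant on blocks of length $2^{m-1}$. So
\[
\sum_i\vert d_m(i+p)-d_m(i)\vert^2\leqslant8\vert p\vert\,2^{-m}\sum_jd_m(j)^2 ,
\]
and \eqref{ao} follows from Jensen's inequality by averaging over $\vert p\vert\leqslant k$.

Choose any $k_l\in[2^l,2^{l+1})$ with $k_l<n$, and any $l_1<l_2<\cdots$. For $p=2$, \eqref{ao} and orthogonality give
\[
\sum_l\Vert A_{k_l}v-E_lv\Vert_p^p\leqslant C\Vert v\Vert_p^p,\qquad\sum_j\Vert E_{l_{j+1}}v-E_{l_j}v\Vert_p^p\leqslant C\Vert v\Vert_p^p .
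\]
The two linear maps involved have norm at most $2$ for the supremum norms. By the Riesz--Thorin theorem, both inequalities hold for $p=4$.

By the second inequality, the vectors $E_lv$ are covered by $C\eta^{-4}$ balls of radius $\eta/2$. By the first, all but $C\eta^{-4}$ values of $l$ satisfy $\Vert A_kv-E_lv\Vert_4\leqslant\eta/2$ for every $k\in[2^l,2^{l+1})$. It remains to cover the exceptional ranges. For $k<k'$,
\[
(A_{k'}v-A_kv)_i=-\frac{k'-k}{k'}(A_kv)_i+\frac1{k'}\sum_{j\in J_{k'}(i)\setminus J_k(i)}v_j .
\]
By H\"older's inequality, $\Vert A_{k'}v-A_kv\Vert_4\leqslant C((k'-k)/k')^{3/4}$. So each range $[2^l,2^{l+1})$ needs at most $C\eta^{-4/3}$ balls.
\end{proof}

\subsection{Proof of Theorem \ref{theo1}}
\textit{The upper bound.} Let $X$ be elliptical, and put $Lf=\Sigma^{-1}\E(Xf(X))$. Even functions are uncorrelated with $X$, so by \eqref{range} the SIR space is $L(\Od)$. Let $f\in\Od_W$ and let $a\neq0$ be orthogonal to $W$. The reflection
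\[
x\mapsto x-2\,\frac{a^\top\Sigma^{-1}x}{a^\top\Sigma^{-1}a}\,a
\]
preserves $f$ and the law of $X$, and it changes the sign of $a^\top\Sigma^{-1}x$. Hence $a^\top Lf=0$, and $L(\Od_W)\subset W$. Therefore
\[
\rank(\Lambda)\leqslant\dim L(\Od_W)+\dim(\Od/\Od_W)\leqslant\dim W+\dim(\Od/\Od_W).
\]
If the two ends are equal, then $L(\Od_W)=W$. This proves (i).

\medskip
\noindent\textit{The lower bound for pairs.} Let $r$ now be the maximum of $\dim L_\vartheta(\Od)$ over all pairs. We show that $r\geqslant\rho$.

Call \emph{spectrum} of a bounded function the support of its Fourier transform in the sense of distributions. A bounded continuous function is constant along $W^\perp$ if and only if its spectrum lies in $W$. For the ``if'' part, integrate it over the translates of $W$ against a Schwartz function on $W$. The result is a bounded function on $W^\perp$ with spectrum in $\{0\}$, hence a constant.

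Let $W(\vartheta)$ be the span of the spectra of all $f\in\Od$ such that $L_\vartheta f=0$. Among the pairs that are maximal for $\Od$, choose $\vartheta_0$ such that $W=W(\vartheta_0)$ has the largest dimension. Take a basis $(\omega_l)$ of $W$, with $\omega_l$ in the spectrum of some $g_l\in\ker L_{\vartheta_0}$. Take also $f_1,\ldots,f_r\in\Od$ with independent images under $L_{\vartheta_0}$.

Join $\vartheta_0$ to an arbitrary pair $\vartheta_1$ by a segment. For small $\tau$, the pair $\vartheta_\tau$ is maximal, and
\[
g_{l,\tau}=g_l-\sum_jc_{lj}(\tau)f_j\in\ker L_{\vartheta_\tau}
\]
for coefficients $c_{lj}(\tau)$ that tend to zero with $\tau$. In the finite-dimensional span of $g_l,f_1,\ldots,f_r$, the functions whose spectrum does not contain $\omega_l$ form a linear subspace. This subspace is closed and does not contain $g_l$. So $\omega_l$ is in the spectrum of $g_{l,\tau}$ for small $\tau$. Hence $W(\vartheta_\tau)\supset W$, and equality holds by the choice of $\vartheta_0$. It follows that $\ker L_{\vartheta_\tau}\subset\Od_W$, and thus
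\begin{equation}\label{cnt}
\dim L_{\vartheta_\tau}(\Od_W)=r-\dim(\Od/\Od_W)\qquad\textrm{for all small }\tau\geqslant0 .
\end{equation}
Minors are analytic in $\tau$, so the left side is no larger at $\tau=1$. Since $\vartheta_1$ is arbitrary, $\vartheta_0$ is maximal for $\Od_W$ as well.

Apply Lemma \ref{l2} with $\mathscr G=\Od_W$, which contains $\ker L_{\vartheta_0}$. Every element of this kernel has its spectrum in $L_{\vartheta_0}(\Od_W)$, so $W\subset L_{\vartheta_0}(\Od_W)$. Together with \eqref{cnt}, this gives
\[
\rho\leqslant\dim W+\dim(\Od/\Od_W)\leqslant r .
\]

\medskip
\noindent\textit{Proof of (ii).} We may assume that $\rho\geqslant1$. There are a pair $(\psi,\Sigma)$ and $f_1,\ldots,f_\rho\in\Od$ such that some $\rho\times\rho$ minor of $(L_\vartheta f_1,\ldots,L_\vartheta f_\rho)$ is nonzero. This minor is a homogeneous polynomial of degree $\rho$ in the masses of $\psi$. Any of its nonzero monomials involves at most $\rho$ atoms. Keep these atoms, and add arbitrary ones to obtain $s_1,\ldots,s_m$. The minor is a nonzero polynomial in the $m$ masses, so it is nonzero for some positive masses. By homogeneity, these may be taken of the form $\pi_js_j$ with $\sum_j\pi_j=1$.

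Since $\nabla u_f(0,\Sigma)=\Sigma^{-1}\E\big(\Sigma^{1/2}\xi\,f(\Sigma^{1/2}\xi)\big)$, the law \eqref{mix} satisfies
\[
\Sigma^{-1}\E(Xf(X))=L_\vartheta f\quad\textrm{for}\quad\vartheta=\Big(\sum_j\pi_js_j\delta_{s_j},\ \Sigma\Big).
\]
So the minor is a real analytic function of $(\Sigma,\pi,s)$, on a connected parameter set, and it is not identically zero. Its zero set is closed and negligible. Outside it, $\rank(\Lambda)\geqslant\rho$, and (i) gives equality.

\medskip
\noindent\textit{Proof of (iii).} For $f\in\Od$, the function $xf(x)$ is continuous with at most linear growth. So $\E(Xf(X))$ is continuous for the Wasserstein distance, and the condition $\rank(\Lambda)\geqslant\rho$ is open. Now let $\Sigma_0^{1/2}Z$ be any elliptical vector. By (ii), there is a mixture $\nu$ of the form \eqref{mix}, with $\Sigma$ arbitrarily close to $\Sigma_0$, whose minor is nonzero. Let $\nu_0$ be the law of $\Sigma^{1/2}Z$. The law $(1-\tau)\nu_0+\tau\nu$ is elliptical, and its minor is a polynomial in $\tau$ that is nonzero at $\tau=1$. It therefore has rank $\rho$ for all small $\tau>0$. \hfill$\Box$

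\subsection{Proof of Corollary \ref{cor}}
Put $G(x)=g(B^\top x)$. If $W$ does not contain the EDR space, there is a vector $a$ orthogonal to $W$ with $B^\top a\neq0$. Then $\partial_aG$ is not identically zero, while $\partial_a$ annihilates $\Od_W$.

\medskip
\noindent\textit{(i).} If $g$ is even, then $\Od=\{0\}$. Otherwise, it suffices to show that $\partial_a\Od$ has infinite dimension for every such $a$. The characteristic function of $\varepsilon$ does not vanish near zero. So, for small $\lambda\neq0$, the complex span of $\partial_a\Od$ contains
\[
\Psi(\lambda,x)=(\partial_aG)(x)\,e^{i\lambda G(x)}+(\partial_aG)(-x)\,e^{i\lambda G(-x)} .
\]
By analyticity, the open set on which $\partial_aG(x)\neq0$ and $G(x)\neq G(-x)$ is not empty, and $G$ takes infinitely many values on it. Choose points $x_1,x_2,\ldots$ in this set such that $G(x_j)\neq G(\pm x_l)$ for $l<j$. Each function $\Psi(\cdot,x_j)$ contains an exponential that is absent from the earlier ones. These functions are thus linearly independent, and the kernel $\Psi$ has infinite rank.

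\medskip
\noindent\textit{(ii).} Let $\Phi$ be the distribution function of $\varepsilon$. The space $\Od$ is spanned by the functions $\chi_h\circ G$, where $\chi_h(y)=\Phi(t_h-y)-\Phi(t_h+y)$. The function $\chi_h$ depends only on $\vert t_h\vert$. Distinct translates of a normal density are linearly independent, so the $\chi_h$ span a space of dimension $q$. A nonzero element $\chi$ of this space is analytic and not constant, so $\partial_a(\chi\circ G)=\chi'(G)\,\partial_aG$ is not identically zero. Hence $\dim\Od=q$, and $\Od_W=\{0\}$ unless $W$ contains the EDR space. \hfill$\Box$

\subsection{Proof of Theorem \ref{theo2}}
Fix $\kappa_n=\mathrm o(n)$. All maxima below are over $k\leqslant\kappa_n$, and constants may depend on $d$ and on $\E\Vert X\Vert^4$. Put $Q=I-P$, $R_i=R(Y_i)$, $e_i=X_i-R_i$ and $\sigma_i^2=\E(\Vert e_i\Vert^2\vert Y_i)$. Then $QR_i=0$ almost surely. Given the responses, the $e_i$ are independent and centered. We have
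\[
\widehat\Lambda_k=\frac1n\sum_iX_iR_i^\top+M_{1,k}+M_{2,k}+M_{3,k}-\overline X\,\mu_k^\top,
\]
where $\mu_k=n^{-1}\sum_i(A_kX)_i$ and
\[
M_{1,k}=\frac1n\sum_iX_i(A_kR-R)_i^\top,\quad M_{2,k}=\frac1n\sum_iR_i(A_ke)_i^\top,\quad M_{3,k}=\frac1n\sum_ie_i(A_ke)_i^\top .
\]

\medskip
\noindent\textit{The term $M_{1,k}$.} We first show that $\delta_n=\max_k\Vert A_kR-R\Vert_4$ is $\mathrm o_p(1)$. If $S$ is a step function with total variation $v_S$, then $\sum_i\Vert(A_kS-S)_i\Vert\leqslant2kv_S$. Since $S$ is bounded, $\max_k\Vert A_kS-S\Vert_4\to0$. By \eqref{bd}, replacing $R$ by $S$ changes $\delta_n$ by at most $3\Vert R-S\Vert_4$. The claim follows from the law of large numbers and the density of step functions in $L^4$. Consequently, $\max_k\Vert M_{1,k}\Vert=\mathrm o_p(1)$.

For $QM_{1,k}$ we use symmetrization and Dudley's entropy bound (\cite[Lemma 2.3.6 and Corollary 2.2.8]{vdv96}) in the following form. Let $Z_1,\ldots,Z_n$ be independent centered real variables. Let $\mathscr B\subset\R^n$ be a finite set with $\Vert b\Vert_4\leqslant\delta$ for $b\in\mathscr B$, and with covering numbers $\mathcal C(\eta)$ for $\Vert\cdot\Vert_4$. Then
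\[
\E\max_{b\in\mathscr B}\Big\vert\frac1{\sqrt n}\sum_iZ_ib_i\Big\vert\leqslant C\,\E\Vert Z\Vert_4\int_0^{\delta}\sqrt{1+\log\mathcal C(\eta)}\,d\eta .
\]
This holds because, given $Z$, the symmetrized process is sub-Gaussian for the distance $\Vert Z\Vert_4\Vert b-b'\Vert_4$. Apply it, given the responses, to a coordinate of $QX_i=Qe_i$ and a coordinate of $A_kR-R$. By Lemma \ref{l3}, $\mathcal C(\eta)\leqslant C\max(1,\Vert R\Vert_4/\eta)^6$. Since $\Vert R\Vert_4=\mathrm O_p(1)$ and $\delta_n=\mathrm o_p(1)$, we obtain
\[
\max_k\sqrt n\,\Vert QM_{1,k}\Vert=\mathrm o_p(1).
\]

\medskip
\noindent\textit{The terms $M_{2,k}$ and $\mu_k$.} We have $QM_{2,k}=0$ and $M_{2,k}=n^{-1}\sum_j(A_k^\top R)_je_j^\top$. By \eqref{bd},
\[
\E\Vert M_{2,k}\Vert^2\leqslant4n^{-1}\E\big(\Vert\sigma\Vert_4^2\Vert R\Vert_4^2\big)\leqslant C/n .
\]
Summing over $k$ gives $\E\max_k\Vert M_{2,k}\Vert^2\leqslant C\kappa_n/n\to0$. The same bound holds for $n^{-1}\sum_i(A_ke)_i$. Since $\E R(Y)=0$ and $\delta_n=\mathrm o_p(1)$, it follows that $\max_k\Vert\mu_k\Vert=\mathrm o_p(1)$. Hence $\max_k\Vert\overline X\mu_k^\top\Vert=\mathrm o_p(n^{-1/2})$.

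\medskip
\noindent\textit{The term $M_{3,k}$.} Put $U_k=\sum_i\sum_{j\in J_k(i)}e_ie_j^\top=nk\,M_{3,k}$. Given the responses, the matrices $e_ie_j^\top$ with $i<j$ are orthogonal in $L^2$, and so are those with $i>j$. Their sum over any set of couples therefore has a conditional second moment of at most $2\sum\sigma_i^2\sigma_j^2$. For $k\leqslant2^l$, the matrix $U_k$ is a sum of at most $l+1$ increments of $U$ over dyadic intervals of distinct lengths. By the Cauchy--Schwarz inequality,
\[
\E\max_{k\leqslant2^l}\Vert U_k\Vert^2\leqslant2(l+1)^2\,\E\sum_{0<\vert i-j\vert\leqslant2^l}\sigma_i^2\sigma_j^2\leqslant C(l+1)^2\,2^l\,n .
\]
Hence, for every $k_0\geqslant1$,
\[
\E\max_{k\geqslant k_0}n\Vert M_{3,k}\Vert^2\leqslant C\sum_{l:\,2^l\geqslant k_0}(l+1)^2\,2^{-l}.
\]
The right side is finite, and it tends to zero as $k_0\to\infty$.

\medskip
\noindent\textit{Conclusion.} We have proved that $\max_k\Vert\widehat\Lambda_k-\Lambda\Vert=\mathrm o_p(1)$ and $\max_k\sqrt n\Vert Q\widehat\Lambda_k\Vert=\mathrm O_p(1)$. For every sequence $k_n\to\infty$, we have also proved that
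\begin{equation}\label{exp}
\max_{k_n\leqslant k\leqslant\kappa_n}\Big\Vert\sqrt n\,Q\widehat\Lambda_k-\frac1{\sqrt n}\sum_iQX_iR_i^\top\Big\Vert=\mathrm o_p(1).
\end{equation}
Let $\widehat\Lambda_k^\dagger$ be the Moore--Penrose inverse of the best approximation of $\widehat\Lambda_k$ of rank $r=\rank(\Lambda)$. This operation is continuous at $\Lambda$, so $\max_k\Vert\widehat\Lambda_k^\dagger-\Lambda^+\Vert=\mathrm o_p(1)$. With probability tending to one, $\widehat P_k=\widehat\Lambda_k\widehat\Lambda_k^\dagger$ for all $k\leqslant\kappa_n$. Orthogonal projectors of the same rank satisfy
\[
\Vert\widehat P_k-P\Vert^2=2\Vert Q\widehat P_k\Vert^2,\qquad\widehat P_k-P=Q\widehat P_k+\widehat P_kQ-(\widehat P_k-P)^2 .
\]
The first identity gives (i). The second, with \eqref{exp}, gives the expansion in (ii) uniformly over $k_n\leqslant k\leqslant\kappa_n$. For $\widehat k$ as in (ii), one can choose $k_n\to\infty$ and $\kappa_n=\mathrm o(n)$ such that $k_n\leqslant\widehat k\leqslant\kappa_n$ with probability tending to one. Finally, the $\zeta_i$ are i.i.d., centered and square integrable, so the central limit theorem applies. \hfill$\Box$

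\end{document}
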